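# The jump of the total reward in dynamic programming: stationary strategies and policy iteration

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper is about Markov decision processes with Borel state and action spaces and the total expected reward criterion. We ask which convergence condition is really needed for two properties: convergence of Howard's policy iteration method, and existence of one stationary strategy that is nearly optimal at all states.

Van Hee and Van der Wal (1976) obtained the first property for countable, strongly convergent models, and the second under additional uniformity in the state. Strong convergence makes the total reward insensitive to changes of strategy in the far future, uniformly over all strategies. We drop the uniformity and measure this sensitivity at each strategy separately. Its largest value is called the *jump* $J$. For convergent models, those in which the supremum of the expected total absolute reward is finite at each state, we prove the following.

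a) For every $\varepsilon>0$ some pure stationary strategy loses at most $J+\varepsilon$ at every state (theorem 3). The rewards may be unbounded and of both signs. No discounting, compactness, continuity of the data or absolute continuity of the transitions is assumed. Strongly convergent models have $J=0$.

b) Policy iteration converges in every *refinement* of the model if and only if $J=0$ (theorem 2). A refinement adds state variables and restricts, duplicates or mixes actions. Strong convergence passes to refinements, and $J=0$ is the weakest sufficient condition with this property.

c) If the rewards are nonnegative, the worst loss of stationary strategies over all refinements is exactly $J$. If the original state space is countable, we determine this worst loss for rewards of any sign (theorem 5). For the remaining models we give an upper and a lower bound.

The method also gives everywhere $\varepsilon$-optimal stationary strategies in Borel stochastic shortest path problems with nonnegative costs and finite value, provided that every strategy which may fail to terminate has infinite cost (corollary 1).

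For countable state spaces the existence of nearly optimal stationary strategies is well understood, see Ornstein (1969), Feinberg and Sonin (1983) and Van der Wal (1984). The contribution of a) concerns uncountable spaces. There Ornstein gave a counterexample with bounded value and nonnegative rewards, and Blackwell and Ramakrishnan (1988) gave a Borel one. Positive results are known under discounting (Blackwell (1965), Bertsekas and Shreve (1978)), under uniform transience (Pliska (1978), James and Collins (2006)), and for classes of absolutely continuous models (Schäl and Sudderth (1987)). Our main tool is transfinite iteration of the optimal reward operator. This is an idea from measurable gambling theory, see Dellacherie (1985), Maitra, Purves and Sudderth (1991) and Maitra and Sudderth (1992). We use it to construct Liapunov functions, of the kind considered by Hordijk (1974) and by Van Hee, Hordijk and Van der Wal (1977).

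We now describe the framework. The *state space* $S$ and the *action space* $A$ are standard Borel spaces, $Q$ is a Borel transition probability from $S\times A$ to $S$, and $r$ is a real Borel function on $S\times A$. A *strategy* $R$ is universally measurable, may use the whole history and may randomize. It is *Markov* if it uses only the time and the current state, and *stationary* if it uses only the current state. A pure stationary strategy is identified with a function $f:S\to A$. A state $x$ and a strategy $R$ determine a process $(X_n,A_n)$ with law $\mathbb P_{x,R}$ and expectation $\mathbb E_{x,R}$. With $r_n:=r(X_n,A_n)$ we define

i) $v_R:=\mathbb E_R\sum_{n\ge0} r_n,\qquad v:=\sup_R v_R,\qquad u:=\inf_R v_R,\qquad d:=v-u$;

ii) $z^+:=\sup_R\mathbb E_R\sum_{n\ge0} r_n^+,\qquad z:=\sup_R\mathbb E_R\sum_{n\ge0}|r_n|$;

iii) $P_ag(x):=\int g(y)\,Q(dy|x,a),\qquad Tg(x):=\sup_a\{r(x,a)+P_ag(x)\}$;

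iv) $\delta(x,a):=v(x)-r(x,a)-P_av(x)$.

We always assume that $z^+<\infty$ and $v>-\infty$ at each state. The model is *convergent* if $z<\infty$ at each state.

A function $g$ is upper semianalytic (u.s.a.) if all sets $\{g>t\}$ are analytic. Analytically measurable means measurable for the σ-field generated by the analytic sets. We use the following known facts.

F1. Sums, countable infima and the operator $T$ preserve u.s.a. functions, and the integral of a u.s.a. function is a u.s.a. function of the measure. If $g$ is u.s.a. and $Tg$ is finite, the supremum in $Tg$ is attained within any $\eta>0$ by an analytically measurable $f$ (Bertsekas and Shreve (1978), section 7.7). By pasting countably many such $f$, one may let $\eta$ be a positive analytically measurable function.

F2. The function $v$ is u.s.a., $v=Tv$, and for every $\eta>0$ some strategy is $\eta$-optimal at all states (Yu (2015), theorems 2.1 and 2.2). So $\delta\ge0$. Applying this to $r^+$ gives $\mathbb E_Rv^+(X_n)\le z^+$. In a convergent model it also applies to $|r|$ and $-r$. Then $d$ is u.s.a. and

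$$|r(\cdot,a)|+P_az\le z,\qquad P_ad\le d-\delta(\cdot,a). \tag{1.1}$$

F3. The laws of $(X_0,A_0,\dots,X_n)$ attainable from single initial states form a Borel set, and each consistent sequence of such laws comes from a strategy. For a given initial distribution, a strategy can be replaced by a Borel strategy with the same law. It can also be replaced by a Borel Markov strategy with the same laws of the pairs $(X_n,A_n)$ (Strauch (1966), Dynkin and Yushkevich (1979)).

By the definition of $\delta$,

$$\mathbb E_{x,R}\Big[\sum_{k<n}r_k+v(X_n)\Big]=v(x)-\mathbb E_{x,R}\sum_{k<n}\delta(X_k,A_k). \tag{1.2}$$

The left side is the supremum of the total rewards of the strategies that agree with $R$ during the first $n$ steps. Hence, if $v_R(x)>-\infty$, the limit

$$j^+(x,R):=\lim_n\mathbb E_{x,R}\,v(X_n)$$

exists and is nonnegative, and

$$v(x)-v_R(x)=\mathbb E_{x,R}\sum_{k\ge0}\delta(X_k,A_k)+j^+(x,R). \tag{1.3}$$

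In the terms of Dubins and Savage (1965), the two parts measure the failure of $R$ to be thrifty and to be equalizing. In a convergent model we define in the same way $j^-(x,R):=-\lim_n\mathbb E_{x,R}\,u(X_n)\ge0$. Taking suprema over all $x$ and $R$ with $v_R(x)>-\infty$, we put

$$J^+:=\sup j^+,\qquad J^-:=\sup j^-,\qquad J:=\sup\,(j^++j^-)=\sup\,\lim_n\mathbb E_{x,R}\,d(X_n).$$

If $r\ge0$ then $J^-=0$ and $J=J^+$.

We call a convergent model *continuous* if $J=0$. This says that $v_{R_n}(x)\to v_R(x)$ whenever $R_n$ agrees with $R$ during the first $n$ steps. A strongly convergent model is convergent and satisfies $\sup_R\sum_{k\ge n}|\mathbb E_{x,R}\,r_k|\to0$ for each $x$, so it is continuous. (By backward induction on finite sums, it does not matter whether this supremum is restricted to pure Markov strategies.) The converse is false: let the first action choose the date on which the only reward is paid.

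A *refinement* of a convergent model is a model $(S',A',Q',r')$ for which there are a Borel map $\varphi:S'\to S$ and a Borel transition probability $\alpha$ from $S'\times A'$ to $A$ with

$$r'(x',a')=\int r(\varphi x',a)\,\alpha(da|x',a'),\qquad Q'(\varphi^{-1}C\,|\,x',a')=\int Q(C|\varphi x',a)\,\alpha(da|x',a').$$

Given an initial state and a strategy in the refinement, draw $A_n$ from $\alpha(\cdot|X'_n,A'_n)$. Disintegrating the laws of $(\varphi X'_n,A_n)$ gives a Markov strategy of the original model with the same laws and the same expected rewards. Consequently

$$z'\le z\circ\varphi,\qquad u\circ\varphi\le u'\le v'\le v\circ\varphi,$$

and none of $J^+,J^-,J$ is larger in the refinement. We will describe refinements by saying when a Borel strategy of the original model is *imposed*. The history needed to run that strategy is then part of the new state.

## 2. Transfinite successive approximations

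In this section the model need not be convergent. Let $B\subset S$ be analytically measurable. A *Liapunov pair* for $B$ consists of nonnegative analytically measurable functions $W$ and $h$ on $S$, with $W$ bounded and $h>0$ on $B$, such that

$$P_aW(x)\le W(x)-h(x)+\delta(x,a)\qquad\text{for } x\in B,\ a\in A. \tag{2.1}$$

The drift $h$ does not depend on the action. The next theorem obtains this uniformity from a hypothesis on each strategy separately.

**Theorem 1.**

Let $B$ be analytic. Suppose that $\mathbb P_{x,R}(X_n\in B\text{ for all }n)=0$ whenever $v_R(x)>-\infty$. Then $B$ has a Liapunov pair with $W\le2$.

Proof:

The analytic sets $\{v\ge k\}$, $k=1,2,\dots$, have empty intersection. By Novikov's separation theorem (Kechris (1995), 28.5) they lie in Borel sets $C_k$ with empty intersection. Let $m(x)$ be the least $k$ with $x\notin C_k$. Then $m$ is Borel and $m>v$.

Fix an integer $N\ge1$. For countable ordinals $\xi$ define

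$$v_0:=v+N1_B,\qquad v_{\xi+1}:=\begin{cases}Tv_\xi&\text{on }B,\\ v&\text{off }B,\end{cases}$$

and take infima at limit ordinals. Since $v\le v_1\le v_0$ and $T$ is monotone, the $v_\xi$ are nonincreasing in $\xi$ and at least $v$. They are u.s.a., because

$$\{v_{\xi+1}>t\}=\{v>t\}\cup(B\cap\{Tv_\xi>t\}).$$

Put $g_\xi:=v_\xi-v$. Then $0\le g_\xi\le N1_B$.

Let $I_n$ be the indicator of $\{X_0,\dots,X_n\in B\}$. For a law $p$ of $(X_0,A_0,\dots,X_n)$ attainable from a state $x$, put

$$F_\xi(p):=\mathbb E_p\Big[\sum_{k<n}r_k+v(X_n)+I_n\,g_\xi(X_n)\Big].$$

Let $\mathcal T$ be the set of all such $p$, for all $x$ and $n$, with $F_0(p)>m(x)$. The integrand of $F_0$ is $\sum_{k<n}r_k+v(X_n)+NI_n$, which is u.s.a., so $\mathcal T$ is analytic. For $p,p'\in\mathcal T$ write $p'\prec p$ if $p'$ extends $p$ by one step. This is an analytic relation.

It is also well-founded. An infinite descending sequence would give $x$ and $R$ with

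$$\mathbb E_{x,R}\Big[\sum_{k<n}r_k+v(X_n)\Big]+N\,\mathbb E_{x,R}I_n>m(x)$$

for all large $n$. By (1.2) the first term is at most $v(x)$. So the process stays in $B$ forever with probability at least $(m(x)-v(x))/N>0$. The same inequality gives $v_R(x)\ge m(x)-N-z^+(x)>-\infty$. This contradicts the hypothesis.

An analytic well-founded relation has countable rank (the Kunen–Martin theorem, Kechris (1995), 31.1). Choose a countable ordinal $\gamma\ge1$ that exceeds the rank of every element of $\mathcal T$. We claim that

$$F_\xi(p)>m(x)\quad\text{implies that } p\in\mathcal T\text{ and } p\text{ has rank at least }\xi. \tag{2.2}$$

For $\xi=0$ this is the definition, and at limit ordinals it follows from monotonicity. Suppose that $F_{\xi+1}(p)>m(x)+\eta$ with $\eta>0$. Extend $p$ to $p'$ by an action that attains $Tv_\xi(X_n)$ within $\eta$ if $I_n=1$, and attains $Tv(X_n)$ within $\eta$ if $I_n=0$. Since $g_\xi$ vanishes off $B$, we have $I_{n+1}g_\xi(X_{n+1})=I_ng_\xi(X_{n+1})$. Therefore

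$$F_\xi(p')\ge F_{\xi+1}(p)-\eta>m(x).$$

So $p'$ has rank at least $\xi$ and $p$ has rank at least $\xi+1$. This proves (2.2).

For $n=0$ and $\xi=\gamma$, (2.2) gives $v_\gamma\le m$. Hence at each $x\in B$ with $v(x)+N>m(x)$ the sequence $g_\xi(x)$, $\xi\le\gamma$, is not constant. Its first decrease occurs at a successor ordinal. Choose positive weights $\beta_\xi$, $\xi<\gamma$, with sum one, and put

$$W_N:=\sum_{\xi<\gamma}\beta_\xi\, g_\xi,\qquad h_N:=\sum_{\xi<\gamma}\beta_\xi\,(g_\xi-g_{\xi+1}).$$

On $B$ we have $P_ag_\xi\le g_{\xi+1}+\delta(\cdot,a)$, so $W_N$ and $h_N$ satisfy (2.1). Moreover $W_N\le N$, and $h_N>0$ on $B\cap\{v+N>m\}$. The functions $W:=\sum_N2^{-N}W_N$ and $h:=\sum_N2^{-N}h_N$ form the required pair. □

## 3. The policy iteration method

In this section the model is convergent. We use the method of Howard (1960) in the form given by Van Hee and Van der Wal. Write $T_fg(x):=r(x,f(x))+P_{f(x)}g(x)$. A *run* is a sequence $f_0,f_1,\dots$ of pure stationary strategies such that, for some $\varepsilon_n\downarrow0$,

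$$T_{f_n}v_{f_{n-1}}\ge\max\{Tv_{f_{n-1}}-\varepsilon_n,\ v_{f_{n-1}}\},\qquad n=1,2,\dots$$

We say that the method *converges* if $v_{f_n}\to v$ pointwise for every run. On uncountable spaces there are measurability obstacles to continuing a run, see Yu and Bertsekas (2015). We make no claim about them. The runs constructed below are Borel.

The following notation is used here and in section 5. Fix a state $x_0$, a strategy $R$ and a sign $s=\pm1$, and put $j:=j^\pm(x_0,R)$ accordingly. By F3 we may take $R$ Borel and Markov. Let $\mu_n$ be the law of $X_n$, let $P_n$ be the transition operator of $R$ at time $n$, and let $b_n(x)$ be the expected reward of $R$ from time $n$ onwards, given $X_n=x$. Put

$$e_n:=v-b_n\ \ \text{if } s=1,\qquad e_n:=b_n-u\ \ \text{if } s=-1.$$

Then $e_n\ge0$ and $P_ne_{n+1}\le e_n$. The decreasing limits $\bar e_n:=\lim_kP_n\cdots P_{k-1}e_k$ satisfy

$$0\le\bar e_n\le e_n,\qquad P_n\bar e_{n+1}=\bar e_n,\qquad \bar e_0(x_0)=j. \tag{3.1}$$

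**Theorem 2.**

A convergent model is continuous if and only if the policy iteration method converges in each of its refinements.

Proof:

Let $J=0$. Refinements are then continuous, so it suffices to treat the model itself. Here the argument of Van Hee and Van der Wal applies. With $f=f_n$ and $g=v_{f_{n-1}}$ we have $T_f^kg\ge T_fg$ for all $k\ge1$. Since $\mathbb E_f\,g(X_k)\le\mathbb E_f\,v(X_k)\to0$, it follows that $v_f\ge T_fg$. So the $v_{f_n}$ increase to a function $\hat v$ with $u\le\hat v\le v$ and $T\hat v\le\hat v$. For every $R$,

$$\hat v\ge\mathbb E_R\Big[\sum_{k<n}r_k+u(X_n)\Big]\to v_R.$$

Hence $\hat v=v$.

Now let $J>0$, and choose $x_0,R,s$ with $j>0$. For each $n$ take a Borel strategy $R_n$ that is $(j/2)$-optimal for the reward $sr$ at $\mu_n$-almost all states. The Borel function $c_n:=(s(v_{R_n}-b_n))^+$ satisfies $c_n\le e_n$, and $c_n\ge e_n-j/2$ holds $\mu_n$-a.e. Define

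$$g_{n,0}:=c_n,\qquad g_{n,k+1}:=\min\{c_n,\ P_ng_{n+1,k}\}.$$

As $k\to\infty$ these decrease to Borel functions $g_n$ with

$$0\le g_n\le c_n,\qquad g_n\le P_ng_{n+1}.$$

By (3.1) and induction on $k$, we have $g_{n,k}\ge\bar e_n-j/2$ $\mu_n$-a.e. In particular $g_0(x_0)\ge j/2$.

Consider the refinement with two actions in each state $(n,x)$. The action *continue* imposes one step of $R$ and leads to $(n+1,X_{n+1})$. The action *quit* ends all choice. With probability $g_n(x)/c_n(x)$, read as zero if $c_n(x)=0$, it starts $R_n$ and imposes it forever. Otherwise it imposes the remainder of $R$.

Always continuing yields $b_n$, and quitting yields $b_n+sg_n$. Continuing once and then quitting yields $b_n+sP_ng_{n+1}$.

If $s=-1$, the strategy that always quits cannot be improved in one step. The constant sequence formed by this strategy is therefore a run, and it loses at least $j/2$ at $(0,x_0)$.

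If $s=1$, each of the strategies "always quit" and "always continue" attains the supremum in $T$ for the total reward of the other. Alternating them gives a run whose values at $(0,x_0)$ do not converge. □

## 4. Nearly optimal stationary strategies

In this section we turn Liapunov pairs into stationary strategies. All strategies obtained are pure and analytically measurable. The lemma does not require a convergent model.

**Lemma 1.**

Let $B$ have a Liapunov pair, and let $c\ge0$ be a constant with $d\le c$ outside $B$. Then for every $\varepsilon>0$ there is a stationary strategy $f$ with

$$v_f\ge v-\max\{J^+,c\}-\varepsilon.$$

Proof:

We may assume that $J^+$ and $c$ are finite. Take $\theta\in(0,\frac12]$ with $2\theta\sup W\le\varepsilon$. By F1 choose $f$ such that $\delta(x,f(x))\le\theta h(x)$ on $B$. Then (2.1) gives $P_{f(x)}W(x)\le W(x)-h(x)/2$ on $B$. Let $\sigma$ be the first time $n\ge0$ with $X_n\notin B$, and write $\mathbb E=\mathbb E_{x,f}$. Summing the drift inequality gives

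$$\mathbb E\sum_{k<\sigma}\delta(X_k,A_k)\le2\theta W(x)\le\varepsilon.$$

So (1.2), stopped at $\sigma$, yields

$$\mathbb E\Big[\sum_{k<\sigma\wedge n}r_k+v(X_{\sigma\wedge n})\Big]\ge v(x)-\varepsilon.$$

From time $\sigma$ onwards $f$ earns at least $v(X_\sigma)-c$ in conditional expectation. Let $Y_n$ be the total reward if $\sigma\le n$, and the reward of the first $n$ steps otherwise. Then

$$\mathbb EY_n\ge v(x)-\varepsilon-c\,\mathbb P(\sigma\le n)-\mathbb E[v^+(X_n);\,\sigma>n]. \tag{4.1}$$

Monotone convergence, applied to the positive and the negative rewards separately, gives $\mathbb EY_n\to v_f(x)$. The last expectation in (4.1) is at most $z^+(x)$, so $v_f$ is finite at every state.

For every $y$ we therefore have $\mathbb E_{y,f}\,v^-(X_n)\le\mathbb E_{y,f}\sum_{k\ge n}r_k^-\to0$, and so

$$\mathbb E_{y,f}\,v^+(X_n)\to j^+(y,f)\le J^+.$$

Use the Markov property at a time $l$ and dominated convergence with the bound $z^+(X_l)$. This gives

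$$\limsup_n\mathbb E[v^+(X_n);\,\sigma>n]\le J^+\,\mathbb P(\sigma>l).$$

Letting $l\to\infty$ we obtain from (4.1)

$$v_f(x)\ge v(x)-\varepsilon-c\,\mathbb P(\sigma<\infty)-J^+\,\mathbb P(\sigma=\infty).$$ □

We can now prove the main result.

**Theorem 3.**

In a convergent model there is for every $\varepsilon>0$ a stationary strategy $f$ with

$$v_f(x)\ge v(x)-J-\varepsilon\qquad\text{for all }x\in S.$$

Proof:

Assume $J<\infty$. The set $B:=\{d>J+\varepsilon\}$ is analytic. We show that every strategy leaves it almost surely.

Suppose that some strategy stays in $B$ forever with positive probability. The conditional probability of this event, given that $X_0,\dots,X_n\in B$, tends to one. By passing to the continuation after a suitable history, we find a state $y$ and a strategy $R'$ that stays in $B$ with probability $\pi>J/(J+\varepsilon)$. Then

$$\mathbb E_{y,R'}\,d(X_k)\ge\pi(J+\varepsilon)>J\qquad\text{for all }k,$$

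which contradicts the definition of $J$.

By theorem 1 the set $B$ has a Liapunov pair. Since $J^+\le J$, lemma 1 gives $v_f\ge v-J-2\varepsilon$. □

In a continuous model the error can be made small in the absolute and in the relative sense at once.

**Theorem 4.**

In a continuous model there is an analytically measurable function $\tilde h\ge0$, positive on $\{d>0\}$, with the following property. For every $\varepsilon>0$, every strategy $R$ that uses only actions with $\delta(x,a)\le\varepsilon\tilde h(x)$ satisfies

$$v_R\ge v-\varepsilon\min\{1,d\}.$$

Stationary strategies of this kind exist.

Proof:

By the proof of theorem 3, the set $B_k:=\{d>1/k\}$ has a Liapunov pair $(W_k,h_k)$ with $W_k\le2$. Adding (1.1) to (2.1) gives

$$P_a(W_k+d)\le W_k+d-h_k\qquad\text{on }B_k.$$

Put $L_k:=\min\{W_k+d+1,\ kd\}$. Outside $B_k$ we have $L_k=kd$. Since $P_ad\le d$, it follows that $P_aL_k\le L_k$ on all of $S$. Where $(k-1)d\ge3$ the minimum is attained by its first term, and there $P_aL_k\le L_k-h_k$.

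Hence $L:=\sum_{k\ge1}2^{-k}L_k/k$ satisfies $0\le L\le d$ and $P_aL\le L-h$ for all $a$, with an analytically measurable $h\ge0$ that is positive on $\{d>0\}$. Let $\psi(t):=t/(1+t)$ and $\tilde h:=\psi(L)-\psi(L-h)$. By Jensen's inequality $P_a\psi(L)\le\psi(L)-\tilde h$. So for every $R$

$$\mathbb E_R\sum_{n\ge0}\tilde h(X_n)\le\psi(L)\le\min\{1,d\}.$$

As $j^+=0$, the bound follows from (1.3). Where $d=0$ all actions have $\delta=0$ by (1.1), and elsewhere F1 supplies a suitable $f$. □

Since $d\le2z$, theorem 4 gives the conclusions of both theorems 6 and 7 of Van Hee and Van der Wal (1976) for Borel models, without their uniformity assumptions.

The last result of this section concerns models that need not be convergent.

**Corollary 1.**

Let $S_0$ be a Borel set that cannot be left and on which $r=0$. Suppose that $v_R(x)=-\infty$ whenever $R$, started in $x$, avoids $S_0$ forever with positive probability. Let $z^+$ be finite, and let $v$ be finite and bounded above; for instance, let $r\le0$ and $v>-\infty$. Then for every $\varepsilon>0$ there is a stationary strategy $f$ with $v_f\ge v-\varepsilon$ that reaches $S_0$ almost surely from every state.

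Proof:

Theorem 1 applies to $B=S\setminus S_0$, and $d=0$ on $S_0$. If $v_R(x)>-\infty$, then

$$\mathbb E_{x,R}\,v(X_n)\le(\sup v^+)\,\mathbb P_{x,R}(X_n\notin S_0)\to0.$$

So $J^+=0$ and lemma 1 applies. The strategy $f$ reaches $S_0$ because $v_f$ is finite. □

The hypothesis is the one of Bertsekas and Tsitsiklis (1991), imposed on all strategies; see Bertsekas (2018) for related results on infinite state spaces. It is not enough to impose it on stationary strategies. Let $S\setminus S_0$ be one state, in which action $k=1,2,\dots$ costs $1/k$ and terminates with probability $1/k$. Then $v=0$, while every stationary strategy terminates and costs 1.

## 5. The exact loss of stationary strategies

In this section the model is convergent. Let $\Lambda_{\rm stat}$ be the supremum, over all refinements, of

$$\inf_{R\ \text{stationary}}\ \sup_{x'\in S'}\ \{v'(x')-v'_R(x')\}.$$

Define $\Lambda_{\rm Markov}$ in the same way. Our lower bounds hold for randomized strategies and our upper bounds are obtained with pure ones, so the results hold under either convention.

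We begin with two lower bounds. Both use states that encode trees, as in the examples of Ornstein (1969) and of Blackwell and Ramakrishnan (1988). In lemma 2 the tree has to defeat a strategy that sees the time as well as the state of the original process. Kiefer et al. (2022) give a lower bound against strategies that see the time in countable games.

**Lemma 2.**

$$\Lambda_{\rm Markov}\ge J^+.$$

Proof:

Fix $x_0$ and $R$, and use the notation of section 3 with $s=1$. We construct a refinement in which the supremum of the loss of every Markov strategy is at least $j$.

*The refinement.* Take successively finer finite Borel partitions $\Pi_1,\Pi_2,\dots$ of $S$ that together generate its Borel sets. Let $\iota_k(x)\in\mathbb N$ be the number of the cell of $\Pi_k$ that contains $x$. A *tree* $y$ assigns a label to every finite word over $\{0,1\}\times\mathbb N$. A label is either "free" or a triple $(s_0,s_1,k)$, with $s_0,s_1$ rational numbers in $[0,1]$ and $k\ge1$. The trees form a standard Borel space. We write $y[i,l]$ for the subtree at the letter $(i,l)$, and call $y$ free if its root is.

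The new states are $(n,x,y)$, where $y$ is a tree or the symbol $\dagger$. The new actions are the pairs $(a,i)\in A\times\{0,1\}$, and $n$ increases by one at each step.

- If $y$ is free, the action $a$ is executed and $y$ does not change.
- If $y=\dagger$, the remainder of $R$ is imposed.
- If $y$ has root label $(s_0,s_1,k)$, one step of $R$ is imposed. Then $y$ is replaced by $y[i,\iota_k(X_{n+1})]$ with probability $s_i$, and by $\dagger$ otherwise.

Put $V_n(x,y):=v'(n,x,y)-b_n(x)$. If $y$ is free, then $V_n(\cdot,y)=e_n$. If its root label is $(s_0,s_1,k)$, then

$$V_n(\cdot,y)\ge s_i\,P_n\big[V_{n+1}(\cdot,y[i,\iota_k(\cdot)])\big],\qquad i=0,1. \tag{5.1}$$

Call $y$ *good* if $V_n(\cdot,y)\ge\bar e_n$ for all $n$. Free trees are good. By (3.1) and (5.1) the following two constructions also give good trees.

i) The *junction* of good trees $y_1,y_2,\dots$ has root label $(1,1,k)$ and subtrees $y[i,l]=y_l$.

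ii) A *ladder* is given by times $t_1<t_2<\cdots$, indices $k_i$ and good trees $y_{i,l}$. It consists of trees $w_0,w_1,\dots$ with $s_0=1$ and $w_n[0,l]=w_{n+1}$. If $n=t_i$, then $w_n$ has $s_1=1-2^{-i}$, $k=k_i$ and $w_n[1,l]=y_{i,l}$. For the other $n$ it has $s_1=0$. Each $w_n$ is good, because one can wait for an arbitrarily late rung $i$.

*The worst good trees.* Fix a Markov strategy in the refinement. Let $\tau$ be the first time at which the tree is free, and put

$$p_n(x,y):=\mathbb E[e_\tau(X_\tau);\ \tau<\infty]$$

for the process started at time $n$ in $(n,x,y)$. Until $\tau$ the strategy $R$ is imposed. So $0\le p_n(\cdot,y)\le e_n$, and the total reward from $(0,x_0,y)$ is at most $b_0(x_0)+p_0(x_0,y)$. For good $y$ the value of this state is at least $b_0(x_0)+j$. It therefore suffices to find good trees for which $p_0(x_0,y)$ is arbitrarily small.

Let $q_n$ be the $\mu_n$-essential infimum of the functions $p_n(\cdot,y)$ with $y$ good. It is a limit in $L^1(\mu_n)$ of minima of finitely many of these functions. The sets on which each of them is minimal can be approximated by unions of cells. Since $e_n$ is an integrable bound, it follows that

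$$q_n\text{ is an }L^1(\mu_n)\text{-limit of functions }x\mapsto p_n(x,y_{\iota_k(x)})\text{ with all }y_l\text{ good}. \tag{5.2}$$

Apply (5.2) at time $n+1$ and form junctions. This shows that $q_n\le P_nq_{n+1}$ holds $\mu_n$-a.e. So under $R$ the process $q_n(X_n)$ is a submartingale, with expectations at most $e_0(x_0)$. Put $M_n:=\lim_kP_n\cdots P_{k-1}q_k$. Then $M_n(X_n)$ is a nonnegative martingale, $q_n\le M_n$ a.e., and

$$\int(M_n-q_n)\,d\mu_n\to0.$$

*The ladder.* Let $\eta>0$. Choose $t_1<t_2<\cdots$, and then by (5.2) choose $k_i$ and good trees $y_{i,l}$, such that

$$\int(M_{t_i}-q_{t_i})\,d\mu_{t_i}\le\eta4^{-i},\qquad \int\big|p_{t_i+1}(x,y_{i,\iota_{k_i}(x)})-q_{t_i+1}(x)\big|\,\mu_{t_i+1}(dx)\le\eta4^{-i}.$$

Form the corresponding ladder. Let $\pi_i(x)$ be the probability that the strategy chooses the second component 1 at time $t_i$ in the state $(t_i,x,w_{t_i})$. This choice contributes at most $(1-2^{-i})M_{t_i}(x)$ to $p_{t_i}(x,w_{t_i})$, plus a nonnegative error whose $\mu_{t_i}$-integral is at most $\eta4^{-i}$.

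Start at time $t_i$ with the tree $w_{t_i}$ and the distribution $\mu_{t_i}$. Let $I$ be the rung at which the process leaves the ladder. Put $I=\infty$ if it never leaves, or leaves between rungs; in both cases $\tau=\infty$. Optional stopping for the nonnegative martingale gives

$$
\begin{aligned}
\int p_{t_i}(\cdot,w_{t_i})\,d\mu_{t_i}
&\le\mathbb E\big[(1-2^{-I})M_{t_I}(X_{t_I});\,I<\infty\big]+\sum_{l\ge i}\eta4^{-l}\\
&\le\int M_{t_i}\,d\mu_{t_i}-2^{-i}\int\pi_iM_{t_i}\,d\mu_{t_i}+2\eta4^{-i}.
\end{aligned}
$$

Since $w_{t_i}$ is good, the left side is at least $\int q_{t_i}\,d\mu_{t_i}\ge\int M_{t_i}\,d\mu_{t_i}-\eta4^{-i}$. Therefore

$$\int\pi_iM_{t_i}\,d\mu_{t_i}\le3\eta2^{-i}.$$

Now start in $(0,x_0,w_0)$. The strategy is Markov, so it uses the same probabilities $\pi_i$. On $\{I=i\}$ the distribution of $X_{t_i}$ is thus dominated by $\pi_i\,d\mu_{t_i}$. Hence

$$p_0(x_0,w_0)\le\sum_{i\ge1}\big(3\eta2^{-i}+\eta4^{-i}\big)\le4\eta.$$ □

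Call a state $x$ *recurrent* if $\sup_R\mathbb P_{x,R}(X_n=x\text{ for some }n\ge1)=1$. Let $D$ be the supremum of $d$ over the recurrent states, with $D=0$ if there are none.

**Lemma 3.**

$$\Lambda_{\rm stat}\ge D.$$

Proof:

Let $x$ be recurrent and $\eta>0$. Choose a Borel strategy $R_*$ with $b:=v_{R_*}(x)\le u(x)+\eta$. For $k\ge1$ choose a Borel strategy $R_k$ that returns to $x$ with probability at least $1-k^{-2}$. By (1.1) its expected absolute reward before the first return is at most $z(x)k^{-2}$. Suppose that on return it is followed by a strategy with total reward $t$. Since $|t|\le z(x)$, the combined reward differs from $t$ by at most $2z(x)k^{-2}$.

This time a tree assigns to each finite word over the positive integers either the label "free" or a positive integer. Its subtrees are written $y[k]$. In a state $(x,y)$ with $y$ free, the original model is played without restriction. If the root label is $l$, the controller names an integer $k\ge l$; smaller integers are read as $l$. With probability $1/k$ the strategy $R_*$ is then imposed forever. Otherwise $R_k$ is imposed until the first return to $x$, when the state becomes $(x,y[k])$ and the history is erased. This is a Borel refinement.

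Let $\mathcal Y$ be the smallest class that contains the free trees and contains $y$ whenever it contains all $y[k]$. By induction, letting $k\to\infty$ at the root, we get $v'(x,y)=v(x)$ for all $y\in\mathcal Y$.

Fix a stationary strategy. Let $p(y)$ be its total reward from $(x,y)$ and let $q:=\inf_{\mathcal Y}p$. Suppose that $q>b$. Choose $y_k\in\mathcal Y$ with $p(y_k)\le q+k^{-2}$. Let $y$ have these subtrees and a root label $l>(1+2z(x))/(q-b)$. At $(x,y)$ each choice $k\ge l$ yields at most

$$\frac bk+\Big(1-\frac1k\Big)\Big(q+\frac{1+2z(x)}{k^2}\Big)<q.$$

So $p(y)<q$, although $y\in\mathcal Y$. This contradiction shows that $q\le b$. The supremum of the loss is therefore at least $d(x)-\eta$. □

**Theorem 5.**

For a convergent model the following holds.

i) $\Lambda_{\rm Markov}=J^+$ and $\max\{J^+,D\}\le\Lambda_{\rm stat}\le J$.

ii) If $J^-=0$, in particular if $r\ge0$, then $\Lambda_{\rm stat}=\Lambda_{\rm Markov}=J$.

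iii) If $S$ is countable, then $\Lambda_{\rm stat}=\max\{J^+,D\}$.

Proof:

In any refinement, use at time $n$ actions with $\delta\le\varepsilon2^{-n-1}$. By (1.3) this Markov strategy loses at most $J^++\varepsilon$. Together with lemma 2, lemma 3 and theorem 3 this proves i). Part ii) follows because $J=J^+$.

For iii) we use hitting probabilities, much as Kiefer et al. (2021) do for transient countable models. Let $x_1,x_2,\dots$ be the states that are not recurrent. Let $\beta_i<1$ be the supremum of the probabilities of returning to $x_i$. Let $H_i(x)$ be the supremum of the probabilities of visiting $x_i$ from $x$ at some time $n\ge0$. Then $P_aH_i\le H_i$ everywhere, and $P_aH_i(x_i)\le\beta_i$. Put

$$W:=\sum_i2^{-i}H_i,\qquad h(x_i):=2^{-i}(1-\beta_i),$$

with $h=0$ at recurrent states. In any refinement $(W\circ\varphi,\,h\circ\varphi)$ is a Liapunov pair for $\varphi^{-1}\{x_1,x_2,\dots\}$. Outside this set $d'\le D$. So lemma 1 gives $\Lambda_{\rm stat}\le\max\{J^+,D\}$. □

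Thus a convergent model with $r\ge0$ has everywhere $\varepsilon$-optimal stationary strategies, for all $\varepsilon>0$ and in all refinements, if and only if it is continuous. A convergent model with countable $S$ has this property if and only if $J^+=0$ and $d$ vanishes at all recurrent states. For uncountable $S$ with $J^->0$ we have only the bounds in i).

As an illustration, take one nonterminal state in which the controller may wait, stop with reward 1, or stop with reward $-1$. Here $J^+=J^-=1$ and $J=D=2$, so $\Lambda_{\rm Markov}=1$ and $\Lambda_{\rm stat}=2$. If the time is added to the state, then $J$ remains 2 and $\Lambda_{\rm stat}$ drops to 1.

The first of these two models also shows that theorem 3 needs the Borel structure. Apply the construction of lemma 3 with one waiting step for $R_k$ and stopping with reward $-1$ for $R_*$. Keep only the trees in $\mathcal Y$, and let free trees stop with reward 1. Every play then terminates and the total reward is continuous. Yet by the same proof the supremum of the loss of every stationary strategy is 2.
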